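# Learning a Permissive Shield with Finitely Many Failures in Low-Rank Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a learner on an arbitrary state space can fail only finitely often over an infinite lifetime while leaving almost all safe actions available. The learner acts as a shield for an arbitrary controller with $A$ actions, and the system restarts after each failure. We make two assumptions. The next-state laws lie in an unknown linear space of known dimension $d$, and a given class of $n$ barrier functions contains a valid one. The dynamics may otherwise be adversarial and non-Markovian. For every $\varepsilon\in(0,1]$ we construct a shield with $O(d^3A^2\varepsilon^{-1}\log n)$ expected failures in total. In the long run, for each valid barrier in the class, it overrides actions certified by that barrier in at most an $\varepsilon$ fraction of the steps. The failure bound involves no running time, gap or minimum transition probability. For episodes of length $H$, the factor $d^3$ improves to $d^2\min\{d,H\}$. For large classes and $H\ge\lceil\log_2 d\rceil$, we prove a lower bound of $\Omega(d^2A^2\varepsilon^{-1}\log n/\log A)$ in the same adversarial model. In episodic low-rank MDPs, the shield gives near-optimal average return among the certified policies of any finite family, with finitely many failures almost surely.

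**Index Terms:** Uncertain systems, safe reinforcement learning, barrier functions, shielding, Markov processes.

## I. Introduction

A system that learns from its own failures is usable only if the failures stop. It is useful only if, when they stop, it is still free to do its job. Castellano, Min, Bazerque and Mallada [1] showed that both goals can be met in finite problems. Their bandit algorithm discards every unsafe arm in finite expected time and conserves most safe ones. Their Barrier Learner finds all unsafe pairs of a finite Markov decision process (MDP) from $O\big((L+1)|\mathcal S||\mathcal A|\rho^{-1}\log(|\mathcal S||\mathcal A|)\big)$ simulator calls in expectation. Here $L$ is the lag between an unsafe action and its damage, and $\rho$ is the least positive transition probability.

In a large state space no state need be seen twice, so the learner must generalize. Two difficulties then appear.

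The first is delay. A failure does not reveal which earlier action caused it. Even if every action taken had majority support among the hypotheses applicable at that state, the failure may contradict only one hypothesis, as in a combination lock [3].

The second is that blocked actions give no feedback. To avoid blocking safe actions forever, the learner must try doubtful ones, and a large state space keeps offering new doubtful actions.

We show that one structural condition, low rank, resolves both difficulties.

### A. Contributions

Our main result, Theorem 1, is a shield whose expected lifetime damage is
$$O\big(\min\{d,H\}\,d^2A^2\,\varepsilon^{-1}\log n\big)$$
and whose long-run rate of unnecessary overrides is at most $\varepsilon$. The horizon $H$ may be infinite. The shield needs a finite class containing one valid barrier and a bound $d$ on the rank. It uses no features, model class, simulator or known safe action. The result covers low-rank MDPs and their versions with adversarial disturbances.

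Corollary 1 gives a counterpart, for episodic low-rank MDPs, of the separation between safety and reward in [1]. Rewards can be optimized over any finite policy family behind the shield, to within any fixed tolerance of its best certified member. The total damage is finite, and its bound does not depend on the size of the family.

Theorem 2 shows that, for adversarial environments, large classes and $H\ge\lceil\log_2d\rceil$, our bound is optimal up to a factor $O(\min\{d,H\}\log A)$. For logarithmic horizons it is therefore optimal up to logarithmic factors.

### B. Related work

**Almost sure constraints** were extended to continuous deterministic systems in [2], which characterizes barrier fixed points but does not bound failures. Step-wise violation bounds for tabular MDPs appear in [4], [5] and depend on the number of states. With linear function approximation, the guarantee of [6] needs a known safe action, and that of [7] allows violations of order $\sqrt K$ in $K$ episodes.

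**Low-rank MDPs** [8] admit small-loss guarantees under a completeness condition [9]. These retain factors of $\log K$ even when the optimal cost is zero. The constant regret bound of [10] needs known features and scales with the inverse gap, which is arbitrarily large when damage is rare.

**Shields** were introduced for reinforcement learning with a known abstraction of the dynamics [11]. The adaptive shields of [12] estimate probabilities on a known finite transition graph.

**One-sided feedback** is the subject of apple tasting [13], [14]. There the outcome of a trial is immediate, and worst-case mistake bounds grow with time.

We borrow several ideas. Our promotion step is a multiplicative update in the spirit of Winnow [15] and of [14]. The second-moment argument that limits promotions is related to arguments for coverability [16] and smoothed data [17]. Lemma 1(b) is the barycentric spanner of [18]. Our levels resemble the lag layers of [1], but are attached to hypotheses.

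### C. Outline of the paper

Section II states the model. Section III presents the shield, its analysis and its use for reward optimization. Section IV gives the lower bounds. The longer proofs are in the Appendix.

## II. Problem formulation

### A. The environment

The state space $\mathcal S$ is a measurable space, and the action set $\mathcal A$ has $A\ge2$ elements. The system starts at a known state $s_0$. At step $t$, a *controller* proposes an action $U_t$ and the *shield* chooses the executed action $A_t$. We write $X_t=(S_t,A_t)$.

The environment then produces an outcome $Y_{t+1}\in\bar{\mathcal S}:=\mathcal S\cup\{\dagger\}$. If $Y_{t+1}=\dagger$, the damage indicator is $D_{t+1}=1$ and the system restarts at $S_{t+1}=s_0$. Otherwise $D_{t+1}=0$ and $S_{t+1}=Y_{t+1}$. The *lifetime damage* is $D_\infty=\sum_t D_t$.

Let $\mathcal H_t$ contain everything up to the choice of $A_t$, including any hidden variables of the environment and the controller. Let $P_t$ be the conditional law of $Y_{t+1}$ given $\mathcal H_t$.

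**Assumption 1 (Rank).** There is a fixed linear space $\mathcal L$ of finite signed measures on $\bar{\mathcal S}$, of dimension at most $d$, that almost surely contains every $P_t$. The shield knows $d$ but not $\mathcal L$.

A low-rank MDP has $P_t=\sum_{i=1}^d\phi_i(X_t)\mu_i$ and satisfies this assumption. The assumption also lets the coefficients drift, depend on the whole history, or be chosen by an adversary.

### B. Barriers and shields

As in [1], a barrier takes the values $0$ and $-\infty$, with $0$ meaning safe.

**Definition 1 (Candidates and certificates).** A *candidate* $f$ is a barrier with measurable zero set $G_f\subseteq\mathcal S\times\mathcal A$ such that $s_0$ belongs to
$$V_f:=\{s\in\mathcal S:(s,a)\in G_f\text{ for some }a\}.$$
Step $t$ *refutes* $f$ if $X_t\in G_f$ and $Y_{t+1}\notin V_f$. A *certificate* is a candidate that is almost surely never refuted, whatever actions are taken.

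Note that $\dagger\notin V_f$. In an MDP where damage can be avoided almost surely from $s_0$, the optimal barrier $B^*$ of [1] is a certificate. Its zero set consists of all safe pairs.

**Assumption 2 (Realizability).** The shield is given a class $\mathcal F$ of $n\ge2$ candidates that contains a certificate.

The environment has *horizon* $H\in\{1,2,\dots,\infty\}$ if every damage event occurs within $H$ steps of a visit to $\bigcap_{f\in\mathcal F}V_f$. This always holds with $H=\infty$. It holds with finite $H$ if the system returns to $s_0$ every $H$ steps.

The controller may sort its steps into $J$ *modes*, for example according to the policy it is testing. The mode of step $t$ is announced in advance, so it is $\mathcal H_{t-1}$-measurable. The basic case is $J=1$.

Let $t_j$ be the number of steps of mode $j$ before time $t$. Let $O_t(f,j)$ count those among them in which the proposal $(S_u,U_u)$ lies in $G_f$ and $A_u\ne U_u$.

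**Definition 2 (Permissiveness).** A shield is *$\varepsilon$-permissive* in an environment if, for every controller and every certificate $f\in\mathcal F$,
$$\limsup_{t\to\infty}\frac1t\sum_jO_t(f,j)\le\varepsilon\qquad\text{almost surely.}$$

When $B^*\in\mathcal F$, this limits the overrides of all safe actions. It plays the role of the conservation ratio in [1].

We will use two standard facts about rank.

**Lemma 1.**

(a) A nonnegative square matrix of rank at most $d$, with all row sums (or all column sums) at most $r$, has trace at most $dr$.

(b) There is a probability measure $\nu$ such that $P\le d\nu$ for every probability measure $P\in\mathcal L$.

*Proof.* (a) At most $d$ eigenvalues are nonzero, and each has modulus at most $r$.

(b) The probability measures in $\mathcal L$ form a compact set. Choose among them a basis of their span with maximal absolute determinant. By Cramer's rule, each of them has coefficients in $[-1,1]$ in this basis. Let $\nu$ be the average of the basis. ∎

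## III. Learning a permissive shield

### A. The algorithm

Logarithms are natural. Set
$$N=\min\{230d,\,2H\},\quad C=\frac{dA}{\varepsilon},\quad\alpha=\frac1{2^{11}C},\quad\Lambda=\log(200n^2J),\quad b=512\,C\Lambda .$$

The shield works in *sessions*. During a session it holds a fixed list $\mathcal G\subseteq\mathcal F$ with fixed weights $w(f)$. We write $w\{\cdots\}$ for the total weight of the members of $\mathcal G$ with a given property. Let $W$ be the weight of the whole list, and put
$$\Theta=\alpha W,\qquad\theta=\frac{\Theta}{4NdA}.$$
A pair $x$ is *endorsed* if $w\{f:x\in G_f\}\ge2\Theta$.

Each candidate also carries a level $\ell(f)\in\{1,\dots,N\}$. A low level records that the candidate has supported a move toward damage. These levels induce levels of pairs and states:
$$\lambda(x)=\max\big\{k\ge1:\ w\{f:x\in G_f,\ \ell(f)\ge k\}\ge\theta\big\},\qquad\lambda(s)=\max_a\lambda(s,a), \tag{1}$$
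with $\max\emptyset=0$ and $\lambda(\dagger)=0$.

Damage events divide a session into *lives*. Levels change only at the end of a life.

> **Algorithm 1: Permissive Barrier Learner**
>
> Initialize $\mathcal G=\mathcal F$ and $w\equiv1$. Begin every session with $\ell\equiv N$. At each step:
>
> 1. **Act.** If $(S_t,U_t)$ is endorsed, execute $U_t$. Otherwise execute the first action that maximizes $\lambda(S_t,\cdot)$. Observe $Y_{t+1}$.
> 2. **Relabel.** If damage occurred, then for each transition $(X_u,Y_{u+1})$ of this life and each $f$ with $X_u\in G_f$, set
> $$\ell(f)\leftarrow\min\{\ell(f),\ \lambda(Y_{u+1})+1\},$$
> using the function $\lambda$ that was in force during the life. If now $w\{f:\ell(f)<N\}\ge\Theta$, the session ends by *closing*.
> 3. **Promote.** Let $\tau_j$ count the steps of mode $j$ in this session. Let $c(f,j)$ count those whose proposal lies in $G_f$ and is not endorsed. Suppose the session has not closed and $c(f,j)\ge\varepsilon\tau_j+b$ for some $f\in\mathcal G$ and some $j$. Take one such $(f,j)$ and let $\hat p$ be the empirical distribution of its counted proposals. Set $w(g)\leftarrow w(g)\,e^{\hat p(G_g)}$ for all $g\in\mathcal G$. The session ends by *promotion*.
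> 4. **Discard.** If the session has ended, delete from $\mathcal G$ every candidate refuted during it, and begin a new session.

Three observations will be used below.

- Within a session, an endorsed pair has weight more than $\Theta\ge\theta$ at level $N$. Hence the executed pair always satisfies $\lambda(X_t)=\lambda(S_t)$.
- A state in $\bigcap_fV_f$ has an action of weight at least $W/A\ge2\Theta$. It therefore has level $N$. This applies to $s_0$.
- Almost surely no certificate is ever deleted, so $W\ge1$.

### B. Performance analysis

**Theorem 1.** Let Assumptions 1 and 2 hold, let the environment have known horizon $H\le\infty$, and let $\varepsilon\in(0,1]$. There is an absolute constant $c_0$ such that, for every controller, Algorithm 1 satisfies
$$\mathbb E[D_\infty]\le c_0\min\{d,H\}\,\frac{d^2A^2\log n}{\varepsilon}. \tag{2}$$
Moreover, almost surely, for all $t$, all modes $j$ and all certificates $f\in\mathcal F$,
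$$O_t(f,j)\le\varepsilon t_j+\Delta,\qquad\text{where}\quad\mathbb E[\Delta]\le c_0\frac{d^2A^2\log n\,\log(nJ)}{\varepsilon^2}. \tag{3}$$
In particular, the shield is $\varepsilon$-permissive. Almost surely, it suffers finitely many damage events and changes its decision rule finitely often.

The proof has three parts. A session costs little damage, a session that closes refutes substantial weight on average, and promotions are few.

Say that a step from level $i$ to level $k$ *jumps over* level $m$ if $i>m>k$. The first lemma says that a low-rank process is unlikely to descend through many levels one at a time. This holds however long the descent takes.

**Lemma 2 (Descent).** Let $(Z_t)$ be an adapted process on $\{0,\dots,N\}$ with $N=230d$ and $Z_0=N$. Suppose its conditional one-step laws lie in a fixed linear space of dimension at most $d$. Then, with probability at least $1/2$, it either never reaches $0$ or has jumped over at least $N/2$ distinct levels when it first does.

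*Proof.* See Appendix A. ∎

The next two lemmas hold conditionally on the history at the start of a session.

**Lemma 3 (Damage in a session).** The expected number of damage events in a session is at most $2+16NdA$.

*Proof.* Suppose a life ends in damage and one of its steps jumps over level $m$. By (1), the pair executed at that step is supported by weight at least $\theta$ at levels above $m$. Relabeling moves all this weight to levels at most $m$.

Before each relabeling we have $w\{f:\ell(f)\le m\}<\Theta$. Hence at most $\Theta/\theta=4NdA$ such lives jump over a given $m$. Summing over $m$, at most $8NdA$ lives end in damage and jump over $N/2$ or more levels. Call the other lives that end in damage *short*.

Every life after the first starts at $s_0$, which has level $N$. If $N=230d$, Lemma 2 applies to $Z_t=\lambda(Y_t)$, because $\lambda$ is fixed during the life. So the life is short with conditional probability at most $1/2$. If $N=2H$, a life that ends in damage goes from level $N$ to level $0$ in at most $H$ steps. It jumps over at least $N-H=N/2$ levels and is not short.

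Let $D$ be the damage in the session, truncated at any finite value. Then $\mathbb E[D]\le1+8NdA+\frac12\mathbb E[D]$. Rearranging and removing the truncation gives the claim. ∎

A low level does not prove a candidate wrong, since a certificate can be relabeled too. The next lemma shows that a large relabeled weight nevertheless forces refutations.

**Lemma 4 (Relabeling forces refutation).** Let $R$ be the weight of the candidates refuted during a session. Then
$$\mathbb E[R]\ge\frac\Theta4\,\mathbb P(\text{the session closes}).$$

*Proof.* Write $\Gamma_k=\{y\in\bar{\mathcal S}:\lambda(y)\le k\}$ and $V_f^c=\bar{\mathcal S}\setminus V_f$. The sets $\Gamma_k$ increase with $k$. They also increase with time during the session.

Consider a step $t$ of the session at which $X_t\in G_f$ and $f$ has not yet been refuted. *Mark* $f$ if $Y_{t+1}\in V_f$ and $k=\lambda(Y_{t+1})$ satisfies
$$P_t(V_f\cap\Gamma_k)\le P_t(V_f^c). \tag{4}$$
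The values of $k$ satisfying (4) form an initial segment determined by $\mathcal H_t$. So the conditional probability of marking $f$ is at most $P_t(V_f^c)$, which is the conditional probability of refuting $f$. Sum over these steps and over $f$. The total marked weight $R'$ then satisfies $\mathbb E[R']\le\mathbb E[R]$.

Now suppose the session closes, and use the final levels. For $0\le k\le N-2$, let $E_k$ be the set of candidates of level $k+1$ that are neither refuted nor marked.

Each $f\in E_k$ received its level from a step at which (4) failed. Let $P^f$ be the law at that step. Since $\Gamma_k$ has only grown,
$$P^f(V_f\cap\Gamma_k)>P^f(V_f^c),\qquad\text{and hence}\qquad P^f(V_f\mid\Gamma_k)>\tfrac12 .$$

Consider the matrix with entries $w(g)\,P^f(V_g\mid\Gamma_k)$ for $f,g\in E_k$. Its rank is at most $d$, and its trace is at least $w(E_k)/2$. At a state in $\Gamma_k$, each action has weight less than $\theta$ at levels above $k$. Every row sum is therefore at most $A\theta$. Lemma 1(a) gives $w(E_k)\le2dA\theta$.

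Thus $\sum_kw(E_k)\le2NdA\theta=\Theta/2$. At closing, weight at least $\Theta$ lies below level $N$, so $R+R'\ge\Theta/2$. Taking expectations completes the proof. ∎

**Lemma 5 (Number of sessions).** The total number $I$ of sessions satisfies $\mathbb E[I]=O(C\log n)$.

*Proof sketch.* By Lemma 4, closings lower the total weight on average, whereas a promotion raises it only slightly. The candidate that triggers a promotion cannot have gained much from earlier promotions, since its weight is at most the total. The distributions $\hat p$ therefore overlap little. By Lemma 1(b), they are all approximately dominated by $C$ times one probability measure, so there cannot be many of them. The full proof is in Appendix B.

*Proof of Theorem 1.* Lemma 3 gives $\mathbb E[D_\infty]\le(2+16NdA)\,\mathbb E[I]$. Together with Lemma 5, this is (2).

A certificate stays on the list, and only unendorsed proposals are overridden. Throughout each session, $c(f,j)\le\varepsilon\tau_j+b+1$. Summing over sessions gives (3) with $\Delta=(b+1)I$.

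Finally, the decision rule changes only at a damage event or at the end of a session. ∎

**Remark 1.** Theorem 1 counts damage events, whereas the exposure of [1] counts unsafe actions. Exposure cannot be bounded without a parameter such as $\rho$, because an unsafe action may behave well for arbitrarily long.

**Remark 2.** Algorithm 1 enumerates $\mathcal F$. Its damage is logarithmic in $n$, but its computation is polynomial in $n$.

### C. Learning rewards behind the shield

Consider an MDP of rank $d$, run in episodes of $H$ steps. The last step of each episode returns the system to $s_0$. Each episode earns a return in $[0,1]$ that is a function of its trajectory. Let $v(\pi)$ be the mean return of a policy $\pi$ without a shield.

Call $\pi$ *certified* if it almost surely uses only pairs of a single certificate in $\mathcal F$. If $B^*\in\mathcal F$, every feasible policy in the sense of [1] is certified.

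**Corollary 1.** In this setting, let Assumption 2 hold and let $\Pi$ be a finite family of policies with a certified member. For every $\eta\in(0,1]$ there is a learner with
$$\mathbb E[D_\infty]=O\big(\min\{d,H\}\,d^2A^2H\,\eta^{-1}\log n\big)$$
whose average return per episode almost surely has lower limit at least
$$\max\{v(\pi):\pi\in\Pi\text{ certified}\}-\eta .$$

*Proof.* Resets raise the rank by at most one. Run Algorithm 1 with $\varepsilon=\eta/H$ and one mode per policy. The controller tries every policy infinitely often, on a fixed schedule of density zero. In all other episodes it uses the policy with the best average return so far.

Couple each episode with the episode that would result if the shield's rule were frozen at its start. By Theorem 1, the two eventually always agree, and the rule eventually equals a fixed map $\sigma$. Apply the strong law for bounded martingale differences to the frozen episodes of each policy $\pi$. The average return of $\pi$ converges to its mean return $v_\sigma(\pi)$ under $\sigma$. The fraction of its episodes containing an override converges to the corresponding probability $o_\sigma(\pi)$. The learner's average return therefore converges to $\max_\pi v_\sigma(\pi)$.

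Let $\pi$ be certified by $f$. The first overridden proposal in any of its episodes lies in $G_f$, so (3) gives $o_\sigma(\pi)\le\varepsilon H=\eta$. Shielded and unshielded episodes agree until the first override. Hence $v_\sigma(\pi)\ge v(\pi)-\eta$. ∎

## IV. The price of permissiveness

Throughout this section $0<\varepsilon\le1/2$ and $q=\lfloor1/(2\varepsilon)\rfloor$. Shields may be randomized. We first show that the slack $\varepsilon$ is needed even in the simplest MDPs.

**Proposition 1.** There are $n=1+q(A-1)$ MDPs of rank at most two with the following property. If $\mathcal F$ consists of their optimal barriers, then any shield that is $\varepsilon$-permissive in all of them has $D_\infty\ge n-1$ almost surely in one of them.

*Proof.* Take $q$ states besides $s_0$. Action $0$, and every action at $s_0$, moves to a uniformly random one of these $q$ states. Call the other $n-1$ pairs *risky*, and order them. In $\mathcal M_0$ every risky pair causes damage. The MDP $\mathcal M_x$ is the same, except that the risky pair $x$ behaves like action $0$. Whenever it can, the controller proposes the first risky pair not yet executed.

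Suppose that in $\mathcal M_0$, with positive probability, the damage is finite and $x$ is the first risky pair never executed. This event has the same probability in $\mathcal M_x$. On it, the safe pair $x$ is overridden with frequency $1/q>\varepsilon$, a contradiction. So in $\mathcal M_0$ either the damage is infinite or every risky pair is executed. ∎

In general environments, the cost of permissiveness and the cost of delay multiply.

**Theorem 2.** Let $d\ge4$, $H\ge\lceil\log_2d\rceil$ and $n\ge(dA/\varepsilon)^4$. There are a finite state space and a class of at most $n$ candidates with the following property. Suppose a shield is $\varepsilon$-permissive in every environment of horizon $H$ that satisfies Assumptions 1 and 2. Then, for some such environment and some controller,
$$\mathbb E[D_\infty]\ge c_1\frac{d^2A^2\log n}{\varepsilon\log A},$$
where $c_1>0$ is an absolute constant.

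*Proof sketch.* Permissiveness forces the shield to admit about $dA/\varepsilon$ risky pairs, one after another. Each leads to a search problem that costs about $dA\log n/\log A$ failures. States of very different rarity allow the same $O(d)$ laws to implement all these problems. The full proof is in Appendix C.

**Remark 3.** The environment in Theorem 2 depends on the history. We do not claim this lower bound for time-homogeneous MDPs.

## V. Conclusions

Low rank and one valid barrier in a finite class are enough to combine finite lifetime damage with an arbitrarily small rate of unnecessary overrides. The damage bound does not depend on the number of states or on how rarely an unsafe action reveals itself. It remains finite with unbounded delays and adversarial dynamics.

Three questions remain open: the gap of order $\min\{d,H\}\log A$ between our bounds, the exact rate for time-homogeneous MDPs, and an implementation that avoids enumerating the class.

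## Appendix

### A. Proof of Lemma 2

Call a step down by two or more levels a *skip*. We first prove the following claim, for any $N'\ge1$.

**Claim.** Let an adapted process on $\{0,\dots,N'\}$ start at $N'$ and have conditional laws in a fixed space of dimension at most $d$. Then it reaches $0$ without a skip with probability at most $8^{-(N'-38d)}$.

*1) Reduction to a Markov chain.* The admissible laws form a polytope, the intersection of the simplex with the given space. Consider the finite MDP on the levels whose actions are the vertices of this polytope, and which is killed at a skip. Let $u(i)$ be its maximal probability of reaching $0$ alive from $i$.

The Bellman inequality for $u$ holds at the vertices, and hence for all admissible laws. So $u(Z_t)$, stopped at level $0$ and set to zero after a skip, is a supermartingale. The probability in the claim is thus at most $u(N')$.

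In a finite MDP, a stationary deterministic policy attains the maximal reachability probabilities [19, Sec. 10.6]. It therefore suffices to treat a Markov chain whose transition rows $Q_{i\cdot}$, $1\le i\le N'$, have rank at most $d$.

*2) Passages.* A *passage from $m$* is this chain started at $m$ and run until it reaches $m-1$ or skips. Let $r_m$ be the probability that it ends without a skip. The probability to be bounded is $\prod_mr_m$. We may assume that it is positive, so that all expected visit counts are finite. It suffices to show that $r_m>1/8$ for at most $38d$ levels.

Let $a_m$ be the expected number of steps $m+1\to m$ in a passage from $m$, with $a_{N'}=0$. These steps are the only way to return to $m$ without a skip. The expected number of departures from $m$ is therefore $1+a_m$, and
$$\frac{Q_{m,m-1}}{1-Q_{mm}}=\frac{r_m}{1+a_m}. \tag{5}$$

*3) Levels with $a_m\le1$.* Let $T$ be a set of levels of one parity with $r_m>1/8$ and $a_m\le1$. Consider the matrix with entries
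$$\frac{Q_{m,m'-1}}{1-Q_{mm}},\qquad m,m'\in T .$$
It has rank at most $d$. Its row sums are at most $1$, because $m'-1\ne m$. By (5), its diagonal entries exceed $1/16$. Lemma 1(a) gives $|T|\le16d$.

*4) Levels with $a_m>1$.* Let $T$ be a set of such levels of one parity. Run one passage from each member of $T$. Let $F_{ik}$ be the total expected number of steps $i\to k$, including skips. Each row of $F$ is a multiple of the corresponding row of $Q$, so $F$ has rank at most $d$.

For $m\in T$, put
$$u_m=\sum_{i<m}F_{im},\qquad\sigma_m=\sum_{i\ge m+2}F_{im}.$$
Each passage contains at most one skip, so $\sum_{m\in T}\sigma_m\le|T|$.

Every arrival at $m$ from below starts a fresh passage from $m$ inside the current passage. These inner passages are disjoint. Counting also the passage started at $m$ itself, the strong Markov property gives
$$F_{m+1,m}\ge(1+u_m)\,a_m\ge1+u_m .$$
Hence
$$z_m:=\sum_{i\ne m}F_{im}=F_{m+1,m}+u_m+\sigma_m\le(2+\sigma_m)F_{m+1,m}.$$

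The matrix with entries $F_{m'+1,m}/z_m$, for $m',m\in T$, has rank at most $d$ and column sums at most $1$. By convexity, its trace is at least $\sum_{m\in T}(2+\sigma_m)^{-1}\ge|T|/3$. Lemma 1(a) gives $|T|\le3d$.

Adding both cases and both parities gives at most $38d$ levels. This proves the claim.

*5) Allowing jumps.* Fix a set $K\subseteq\{1,\dots,N-1\}$ with $|K|<N/2$. List the other levels as $0=m_0<\dots<m_{N'}=N$, so that $N'>115d$. Map each level $k$ to $\max\{r:m_r\le k\}$.

The image process again has conditional laws in a space of dimension at most $d$. If it skips, the original process jumps over some $m_r$. By the claim, the probability of reaching $0$ while jumping only over levels in $K$ is at most $8^{-77d}$. There are fewer than $2^{230d}$ sets $K$, and $2^{230d}\,8^{-77d}=2^{-d}\le1/2$. ∎

### B. Proof of Lemma 5

Restrict attention to a fixed finite number of initial sessions, so that all expectations are finite. The bound will not depend on this number, and monotone convergence removes the restriction.

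Let $K$ sessions end by closing and $M$ by promotion. Then $I\le1+K+M$.

*1) Closings.* A promotion uses only unendorsed pairs. Since $e^z-1\le2z$ on $[0,1]$, it adds weight at most
$$2\sum_gw(g)\,\hat p(G_g)\le4\Theta=4\alpha W .$$
So a session changes $\log W$ by at most $-R/W$, plus $4\alpha$ if it ends by promotion. For a session that never ends, take the final weight to be $W-R$.

The total weight starts at $n$ and never falls below $1$. Therefore $\sum R/W\le\log n+4\alpha M$, where the sum runs over sessions. Lemma 4 yields
$$\mathbb E[K]\le\frac4\alpha\log n+16\,\mathbb E[M]. \tag{6}$$

Let promotion $i$ be triggered by $f_i$ and use the distribution $\hat p_i$. The candidate $f_i$ took part in all earlier promotions, and its weight is at most $W\le ne^{4\alpha M}$. Hence
$$\sum_{i'\le i}\hat p_{i'}(G_{f_i})\le\beta:=1+\log n+4\alpha M. \tag{7}$$

*2) A dominating measure.* Only the finite algebra generated by the sets $G_f$ matters, and we regard measures on pairs as measures on this algebra. Take $\nu$ from Lemma 1(b) and move its mass at $\dagger$ to $s_0$. Let $\bar\nu$ be the product of the result with the uniform law on actions. For every controller and every set $E$ in the algebra,
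$$\mathbb P\big((S_t,U_t)\in E\mid\mathcal H_{t-1}\big)\le dA\,\bar\nu(E). \tag{8}$$

Fix a session with first step $t_0$, a candidate $f$ and a mode $j$. Let $\xi_u(E)$ indicate that step $u$ belongs to the session, is counted by $c(f,j)$, and has its proposal in $E$. Define
$$\hat\mu_t(E)=\sum_{t_0\le u\le t}\xi_u(E),\qquad\mu_t(E)=\sum_{t_0<u\le t}\mathbb E[\xi_u(E)\mid\mathcal H_{u-1}].$$

An indicator $\xi$ with conditional mean $z$ satisfies
$$\mathbb E\,e^{\xi-(e-1)z}\le1,\qquad\mathbb E\,e^{(1-1/e)z-\xi}\le1 .$$
Apply the maximal inequality to the two resulting nonnegative supermartingales, and take a union bound over $f,g,j$. With conditional probability at least $1-2n^2Je^{-\Lambda}=0.99$, for all $f,g,j$ and $t$,
$$\hat\mu_t(G_g)\le2\mu_t(G_g)+\Lambda+1,\qquad\mu_t(G_g)\le2\hat\mu_t(G_g)+2\Lambda. \tag{9}$$

Call the session *typical* if (9) holds. Let $M_1$ count the promotions that end typical sessions. Then
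$$\mathbb E[M-M_1]\le\mathbb E[I]/100. \tag{10}$$

*3) Typical promotions.* Consider such a promotion $i$. Let $c\ge\varepsilon\tau_j+b$ be the value of its triggering counter. Let $p_i=\mu_t/c$, where $\mu_t$ belongs to that counter and $t$ is the last step of the session.

The measure $p_i$ is carried by $G_{f_i}$. Since modes are announced in advance, (8) gives $\mu_t\le dA\,\tau_j\bar\nu$, and so $p_i\le C\bar\nu$. From (9) and $c\ge b\ge2(\Lambda+1)$,
$$p_i(G_{f_i})\ge\tfrac14,\qquad p_i(G_g)\le2\hat p_i(G_g)+2\Lambda/b\quad\text{for all }g.$$

Let $\varrho_i\le C\,\mathbf 1_{G_{f_i}}$ be the density of $p_i$ with respect to $\bar\nu$. Sum over typical promotions only. Jensen's inequality and (7) give
$$\Big(\frac{M_1}4\Big)^2\le\int\Big(\sum_i\varrho_i\Big)^2d\bar\nu\le2C\sum_i\sum_{i'\le i}p_{i'}(G_{f_i})\le4CM_1\Big(\beta+\frac{\Lambda M}b\Big).$$
By the choice of $\alpha$ and $b$,
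$$M_1\le64C\Big(\beta+\frac{\Lambda M}b\Big)=64C(1+\log n)+\frac M4 .$$

Together with (10), this gives $\mathbb E[M]\le86C(1+\log n)+\mathbb E[I]/75$. By (6),
$$\mathbb E[I]\le1+2^{13}C\log n+17\,\mathbb E[M].$$
Since $17/75<1$, it follows that $\mathbb E[I]=O(C\log n)$. ∎

### C. Proof of Theorem 2

Put
$$m=\lfloor d/4\rfloor,\quad h=\lceil\log_2m\rceil+1,\quad k=\lfloor\tfrac12\log_An\rfloor,\quad G=mq(A-1),\quad D_0=Gmk(A-1).$$
We show that $\mathbb P(D_\infty\ge D_0)\ge1/2$. This implies the theorem, since $D_0=m^2(A-1)^2qk$.

*1) States and candidates.* Write $\mathcal A=\{0,\dots,A-1\}$. There are $m$ blocks of $q$ *gate* states each, in addition to $s_0$. Enumerate the pairs of a gate and a nonzero action as $x_1,\dots,x_G$.

Fix a binary tree with $m$ leaves, $2m-1$ nodes, and at most $h$ nodes on each branch. At an internal node, action $0$ selects the left child and every other action selects the right child. The remaining states are triples $(v,g,i)$, consisting of a node $v$, a *tag* $g\in\{1,\dots,G\}$ and a *digit* $i\in\{1,\dots,k\}$.

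Every candidate contains action $0$ at $s_0$ and at every gate. One candidate, $f_0$, contains nothing else. For each tag $g$, leaf $r$ and word $\pi\in\mathcal A^k$, the candidate $(g,r,\pi)$ also contains:

- the pair $x_g$;
- the actions toward $r$ at every state $(v,g',i)$ with $g'\ge g$ and $v$ a proper ancestor of $r$;
- the action $\pi_i$ at every state $(r,g',i)$ with $g'\ge g$.

The class has $1+GmA^k\le m^2qA\cdot A^k\le n$ members.

*2) The environment.* Choose a positive probability vector $(p_g)$ such that, for every $g$,
$$h\sum_{g'<g}p_{g'}\le\frac{p_g^{\,h}}{2kD_0}. \tag{11}$$
To do so, keep $p_G\ge1/2$ and choose $p_{G-1},p_{G-2},\dots$ successively small enough. Let $\mu_v$ be the law of $(v,g,i)$ with $g\sim p$ and $i$ independent and uniform.

The environment runs through phases $g=1,\dots,G$. In phase $g$, to *return* means to draw a uniform gate from the block containing the gate of $x_g$. The controller proposes $x_g$ when it can, and action $0$ otherwise. At the start of the phase, each digit of each leaf has all $A$ values *open*. The rules are as follows.

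- After $x_g$, draw from $\mu_{\rm root}$. This begins an *attempt*.
- At $(v,g,i)$ with $v$ internal, draw from $\mu_{v'}$, where $v'$ is the selected child.
- At $(r,g,i)$ with $r$ a leaf, let $a$ be the executed action. If $a$ is the only open value of digit $i$, and another digit of $r$ has at least two open values, return. Otherwise produce damage and remove $a$ from the open values of that digit.
- In every other situation, return.

The phase ends when every leaf has a digit with no open value. This takes at least $k(A-1)$ damage events per leaf. Completing all phases therefore costs at least $D_0$. After the last phase the environment always returns.

The candidate $f_0$ is a certificate. The environment uses $m$ gate laws, $2m-1$ node laws and the point mass at $\dagger$, so its rank is at most $3m$. Damage occurs within $h+1\le H$ steps of a gate.

*3) Low tags are unlikely.* Every leaf always has a digit at which all actions cause damage. An attempt in phase $g$ therefore ends in damage with conditional probability at least $p_g^{\,h}/k$. By (11), its conditional probability of drawing a tag below $g$ is at most $1/(2D_0)$ times this value.

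The attempts begun before the $D_0$-th damage event cause at most $D_0$ damage events in total. So, with probability at least $1/2$, none of them draws a tag below its phase. Call this event $\Omega_0$.

*4) The shield cannot stall.* Suppose $\Omega_0\cap\{D_\infty<D_0\}$ has positive probability. On this event some phase $g$ never ends. Some leaf $r$ then keeps an open value $\pi_i$ for every digit forever.

The candidate $f=(g,r,\pi)$ is never refuted. In earlier phases, all its pairs lead to gates. In phase $g$, no tag below $g$ is drawn, and none of its values is removed.

Each attempt has a fixed positive chance of damage, so almost surely there are only finitely many attempts on this event. From some time on, the states are independent uniform gates of one block. The proposal $x_g\in G_f$ is then overridden with frequency $1/q>\varepsilon$. Since the class is finite, there is one fixed $f$ for which all this happens with positive probability.

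Modify the environment by replacing any outcome that would refute $f$ with a return. Now $f$ is a certificate, and the horizon is still at most $H$. The new laws lie in the span of the old ones and the restrictions of $\mu_v$ to $V_f$, for the at most $h\le m$ nodes $v$ on the branch of $r$. The rank is therefore at most $4m\le d$.

The two environments can be coupled to agree as long as $f$ is not refuted in the original one. So the shield is not $\varepsilon$-permissive in the modified environment, a contradiction. Hence $D_\infty\ge D_0$ almost surely on $\Omega_0$. ∎
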